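\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\bB}{\mathbb B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Cost of Many Types in PAC Mechanism Design\\ with Convex Valuations: A Transition at Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many welfare optimizations are needed to learn a VCG pivot rule that, with probability $1-\delta$, satisfies type-dependent individual rationality and weak budget balance in expectation, when these constraints are feasible with margin $\eps$ per player. For $N$ players with $K$ types each, Osogami, Kinoshita, and Wasserkrug use $O(NK\eps^{-2}\log(N/\delta))$ optimizations and leave continuous types open. We consider independent types in the unit ball of $\bR^d$, valuations that are convex and $1$-Lipschitz in the type, and an optimizer that reports subgradients (for linear valuations, the allocation). For every fixed $d\neq4$, the worst-case number of optimizations has order
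\[
 N\,\eps^{-2}\,\min\{K,\eps^{-d/2}\}^{\max\{0,\,1-4/d\}}\,\log(N/\delta),
\]
where $K$ may be infinite. For $d=4$, our bounds differ by a factor $O(\log^3(1/\eps))$. The lower bound assumes small $\eps$ and $\delta$ and $N\ge C\log(d/(\eps\delta))$, and it covers all pivot rules that are computed in advance. Under these conditions, a continuum of types has the same order of cost as two types in dimensions up to three, and the earlier bound is optimal once $d\ge\log_2K$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mediator who runs a market on behalf of its participants wants efficient decisions, truthful reports, voluntary participation, and enough revenue to meet a target. Vickrey--Clarke--Groves (VCG) mechanisms supply the first two properties. The other two depend on how much each player can be charged, which is determined by the type of that player who gains the least relative to its outside option. Locating this worst-off type is expensive, since every sample of the gain of a type requires solving a welfare maximization problem.

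Osogami, Kinoshita, and Wasserkrug \cite{okw} treat the $K$ types of a player as the arms of a multi-armed bandit (MAB). For $N$ players and rewards of bounded range, they obtain a probably approximately correct (PAC) mechanism from $O(NK\eps^{-2}\log(N/\delta))$ optimizations. They prove that their bandit subroutine is optimal for unrelated arms, and they name continuous type spaces as a case that calls for new ideas.

The arms that arise in mechanism design are usually related. A type is often a short vector, such as a list of per-unit values or costs, and valuations are linear or convex in it. The optimal welfare is then convex in the type. The search for the worst-off type remains nonconvex, because the outside option is subtracted from the welfare and the set of types is arbitrary. We ask how much of the factor $K$ this structure removes.

Table~\ref{tbl:main} gives the answer for independent types in dimension $d$ and convex, $1$-Lipschitz valuations. The factor $K$ disappears when $d\le3$. When $d\ge5$, it becomes $K^{1-4/d}$ and stops growing at $K\approx\eps^{-d/2}$. The exponent has a short explanation. With $c$ optimizations, we can learn the welfare against one profile of the other players, for all types at once, to error about $c^{-2/d}$. Such approximations cheaply average out all of the noise except a part of size about $K^{-2/d}$. What remains is comparable to a bandit with $K$ arms of variance $K^{-4/d}$.

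\begin{table}[t]
\centering
\caption{Number of welfare optimizations, divided by $N\log(N/\delta)$, for fixed $d$. The lower bounds assume $\eps\le2^{-14}$, $\delta\le1/10$, and $N\ge C\log(d/(\eps\delta))$. The top right entry applies \cite{okw} to an $\eps$-net.}
\label{tbl:main}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $K\le\eps^{-d/2}$ types & Continuous types\\
\midrule
MAB approach \cite{okw} & $O(K\eps^{-2})$ & $O(\eps^{-d-2})$\\
This paper, $d\le3$ & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2})$\\
This paper, $d=4$ & $\Omega(\eps^{-2})$, $O(\eps^{-2}\log^3K)$ & $\Omega(\eps^{-2})$, $O(\eps^{-2}\log^3(1/\eps))$\\
This paper, $d\ge5$ & $\Theta(K^{1-4/d}\eps^{-2})$ & $\Theta(\eps^{-d/2})$\\
\bottomrule
\end{tabular}
\end{table}

After reviewing earlier work (Section~\ref{sec:prior}) and fixing the model (Sections~\ref{sec:settings}--\ref{sec:LP}), we make three contributions. First, we analyze an adaptive procedure that approximates the welfare on an arbitrary compact set of types, at a cost that decreases with the volume of a neighborhood of that set (Section~\ref{sec:approx}). Second, we combine it with multilevel sampling and elimination to prove the upper bounds, with no loss of logarithmic factors when $d\ne4$ (Section~\ref{sec:upper}). Third, we construct markets with affine valuations that give the lower bounds (Section~\ref{sec:lower}). These bounds concern the design of the whole mechanism, so they also show when the total cost in \cite{okw} cannot be improved.

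\section{Related work}
\label{sec:prior}

Our starting point is \cite{okw}, which solves a linear program (LP) from \cite{ows} with constant pivot rules and estimates the constants by sampling. We adopt its constraints, its cost measure, and its way of turning estimates into a mechanism. Unlike \cite{okw}, we need independent types, and we use the efficient decision as well as its value. The lower bound in \cite{okw} is for a single abstract bandit. It does not exclude savings from convexity, from choosing profiles adaptively, or from sharing optimizations among players.

In economics, Krishna and Perry \cite{kp} explain the role of the worst-off type for efficient mechanisms with independent multidimensional types. Jullien \cite{jullien} studies type-dependent outside options, under which that type need not be an extreme one. On convex domains of valuations, every efficient dominant-strategy mechanism is a VCG mechanism \cite{holmstrom}. These results do not address the cost of computing the mechanism.

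Three general methods apply to our estimation problem for one player. Lipschitz bandits \cite{ksu} give about $\eps^{-d-2}$ optimizations in the worst case. Multilevel Monte Carlo for parametric integrals, due to Heinrich and Sindambiwe \cite{hs} (see also \cite{giles}), gives $\eps^{-\max\{2,d\}}$ up to logarithmic factors when run on fixed grids for Lipschitz functions. This is the best earlier bound that we know how to obtain for our setting. Stochastic subgradient methods \cite{njls} give $\eps^{-2}$, but they require a convex type space and a concave outside option. An outside option that is the best of several linear alternatives is convex, and so is the one in our lower bound.

We use the multilevel idea with approximations that adapt to each sample. The rate $\gamma^{-d/2}$ for approximating a convex function to error $\gamma$ goes back to Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi}, and it also makes dimension four critical for least squares in convex regression \cite{kggs}. Our Algorithm~\ref{alg:approx} is a variant of the sandwich methods analyzed by Rote \cite{rote} and Kamenev \cite{lbk}. The use of polar volumes for size-sensitive bounds is from Arya, da Fonseca, and Mount \cite{afm}. Our elimination scheme is the median elimination of Even-Dar, Mannor, and Mansour \cite{emm}, and our coin-tossing bound uses a change of measure as in \cite{mt}.

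\section{Settings}
\label{sec:settings}

Let $\cN=\{1,\ldots,N\}$ with $N\ge2$, and let $\bB$ be the closed Euclidean unit ball of $\bR^d$. Player $n$ has a compact type space $\cT_n\subseteq\bB$ with at most $K$ points, where $2\le K\le\infty$. Types are independent under the prior $\bP$. A social decision $x\in\cD$ has value $v_n(x;t_n)$ to player $n$, and each $v_n(x;\cdot)$ is convex and $1$-Lipschitz on $\bB$. We assume that an efficient decision $\phi^\star(t)$ exists for each profile $t$, and write
\[
 w^\star(t)\coloneqq\max_{x\in\cD}\sum_{n\in\cN}v_n(x;t_n)=\sum_{n\in\cN}v_n(\phi^\star(t);t_n).
\]
By $\bE[\,\cdot\mid t_n]$ we mean the expectation over $t_{-n}$ with $t_n$ fixed.

A VCG mechanism chooses $\phi^\star(t)$ and charges player $n$ the amount $\tau_n(t)=h_n(t_{-n})-\sum_{m\ne n}v_m(\phi^\star(t);t_m)$. It is efficient and dominant-strategy incentive compatible for every pivot rule $h=(h_n)_n$. Given bounded functions $\theta_n:\cT_n\to\bR$ and a target $\rho\in\bR$, we require individual rationality (IR) and weak budget balance (WBB) in the form used by \cite{okw}:
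\begin{align*}
 \mbox{[$\theta$-IR]}&\qquad \bE[v_n(\phi^\star(t);t_n)-\tau_n(t)\mid t_n]\ge\theta_n(t_n)\qquad\forall t_n\in\cT_n,\ \forall n\in\cN,\\
 \mbox{[$\rho$-WBB]}&\qquad \textstyle\sum_{n\in\cN}\bE[\tau_n(t)]\ge\rho.
\end{align*}

The designer knows the type spaces, $\theta$, and $\rho$, and can sample from $\bP$. It learns about $\cD$ and $v$ only through an optimizer. A \emph{call} at a type profile $t$ returns $w^\star(t)$ and, for each $n$, a subgradient $g_n\in\bB$ of $v_n(\phi^\star(t);\cdot)$ at $t_n$. When $v_n(x;t_n)=\ip{x_n}{t_n}$, we can take $g_n$ to be the bundle allocated to player $n$. The function $w^\star(\cdot,t_{-n})$ is convex and $1$-Lipschitz, and $g_n$ is also its subgradient at $t_n$.

We count only calls, and we take all selections of maximizers and subgradients to be measurable. Constants in $O_d$ and $\Omega_d$ may depend on $d$. Those in $O$ and $\Omega$ are absolute from here on.

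\section{Optimization problem for PAC mechanism design}
\label{sec:LP}

Under a VCG mechanism, player $n$ has utility $w^\star(t)-h_n(t_{-n})$. By independence, $\theta$-IR and $\rho$-WBB are therefore equivalent to
\begin{align}
 \bE[h_n]&\le\kappa_n\coloneqq\inf_{t_n\in\cT_n}\{\bE[w^\star(t)\mid t_n]-\theta_n(t_n)\}\qquad\forall n\in\cN,\label{eq:IR}\\
 \sum_{n\in\cN}\bE[h_n]&\ge(N-1)\,\bE[w^\star]+\rho.\label{eq:WBB}
\end{align}
As in \cite[Lemma~1]{okw}, these constraints are feasible exactly when the \emph{margin}
\[
 \sigma\coloneqq\frac1N\Big(\sum_{n\in\cN}\kappa_n-(N-1)\,\bE[w^\star]-\rho\Big)
\]
is nonnegative.

\begin{definition}
An $(\eps,\delta)$-PAC designer with $q$ calls is a randomized algorithm that makes at most $q$ adaptive calls and outputs a pivot rule, which can then be evaluated without further calls. Whenever $\sigma\ge\eps$, the output must satisfy $\theta$-IR and $\rho$-WBB with probability at least $1-\delta$.
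\end{definition}

We compare the smallest possible $q$ with
\begin{align}
 \Phi\coloneqq\frac{N}{\eps^2}\,\min\{K,\eps^{-d/2}\}^{\max\{0,\,1-4/d\}}\,\log\frac N\delta.\label{eq:Phi}
\end{align}
Here $\eps$ is measured on the scale of one player's valuation, while the range of $w^\star$ can have order $N$. To avoid paying for that range, we center the welfare. For a player $n$ and a profile $s\sim\bP$, let
\[
 f_s(u)\coloneqq w^\star(u,s_{-n})-w^\star(s),\qquad F(u)\coloneqq\bE[f_s(u)],\qquad \mu_n\coloneqq\inf_{u\in\cT_n}\{F(u)-\theta_n(u)\}.
\]
Then $|f_s|\le2$ and $\kappa_n=\bE[w^\star]+\mu_n$. The following is a centered form of \cite[Theorem~1]{okw}.

\begin{lemma}
\label{lemma:reduce}
Suppose that each $\mu_n$ can be estimated to error $\eps/6$ with probability at least $1-\delta/(2N)$ using $q$ calls. Then there is an $(\eps,\delta)$-PAC designer with $Nq+O(N\eps^{-2}\log(2/\delta))$ calls. Its pivot rule is constant, and its guarantee includes expected revenue at most $\rho+N\eps$.
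\end{lemma}

All proofs are in Appendix~\ref{sec:proof}.

\section{Approximating the welfare against one type profile}
\label{sec:approx}

Let $f$ be a convex function on $\bB$ for which a query returns the value and a subgradient in $\bB$. Algorithm~\ref{alg:approx} approximates $f$ on a nonempty compact set $T\subseteq\bB$, which need not be convex. It maintains the maximum $L$ of the tangent planes seen so far. It continues as long as, after some linear tilt, $L$ leaves room for a point much lower than every queried point.

\begin{algorithm}[ht]
\caption{Approximation of $f$ on $T$ with tolerance $\gamma$}
\label{alg:approx}
\begin{algorithmic}[1]
\STATE Query a fixed point $u_1\in T$, obtaining $f(u_1)$ and a subgradient $g_1$
\STATE Throughout, let $L(u)\coloneqq\max_i\{f(u_i)+\ip{g_i}{u-u_i}\}$ over the queries made so far
\WHILE{some $p\in\bB$ has $\min_{u\in T}\{L(u)-\ip pu\}<\min_i\{f(u_i)-\ip p{u_i}\}-\gamma$}
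\STATE Query a minimizer of $L(u)-\ip pu$ over $T$
\ENDWHILE
\RETURN $L$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lemma:approx}
For $0<\gamma\le1$, Algorithm~\ref{alg:approx} returns a convex, $1$-Lipschitz function $L$ on $\bR^d$ with $f-\gamma\le L\le f$ on $T$. The number of queries is bounded by each of
\[
 \mathrm{(a)}\ \ |T|,\qquad\mathrm{(b)}\ \ 2\,(25/\gamma)^{d/2},\qquad\mathrm{(c)}\ \ O_d\Big(\gamma^{-d/2}\sqrt{\vol(T+\sqrt\gamma\,\bB)}\Big).
\]
\end{lemma}

Bounds (a) and (b) determine the exponents in $\Phi$. Bound (c) makes it profitable to discard regions of a continuous type space, which saves a factor $\log(1/\eps)$.

\section{Evaluating the pivot rule with a PAC guarantee}
\label{sec:upper}

Fix a player $n$, a compact $T\subseteq\cT_n$, an accuracy $\alpha\in(0,1]$, and a confidence parameter $\ell\ge1$. We estimate $F$ on $T$ from many coarse approximations and few fine ones.

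Let $\gamma_j\coloneqq2^{1-j}$, and let $J$ be the first index with $\gamma_J\le\alpha/2$. Let $\bar c\in[1,\infty]$ be a known bound on the number of queries of Algorithm~\ref{alg:approx} on $T$ with tolerance $\gamma_J$. For $1\le j\le J$, put
\[
 c_j\coloneqq\min\{\bar c,(25/\gamma_j)^{d/2}\},\qquad H\coloneqq\sum_{j=1}^J\gamma_j\sqrt{c_j},\qquad a_j\coloneqq\frac{\gamma_j\sqrt{c_j}}H,\qquad m_j\coloneqq\Big\lceil\frac{72\,\ell\,\gamma_j^2}{\alpha^2a_j}\Big\rceil.
\]
Let $L_0^s\coloneqq0$. For $j\ge1$, let $L_j^s$ be the output of Algorithm~\ref{alg:approx} for $f_s$ on $T$, with tolerance $\gamma_j$ if $c_j<\bar c$ and with tolerance $\gamma_J$ otherwise. In either case, $L_j^s$ has error at most $\gamma_j$ and takes at most $2c_j$ queries. With independent profiles $s(j,i)\sim\bP$, define
\begin{align}
 \hat F\coloneqq\sum_{j=1}^J\frac1{m_j}\sum_{i=1}^{m_j}\big(L_j^{s(j,i)}-L_{j-1}^{s(j,i)}\big).\label{eq:ML}
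\end{align}

\begin{lemma}
\label{lemma:ML}
Computing $\hat F$ takes $O(H^2\ell/\alpha^2)$ calls, and $\Pr(|\hat F(u)-F(u)|>\alpha)\le2e^{-\ell}$ for each $u\in T$. Moreover,
\[
 H^2=\begin{cases}O(1)&\text{if }d\le3,\\ O\big(\log^2(2\min\{\bar c,1/\alpha\})\big)&\text{if }d=4,\\ O(\bar c^{\,1-4/d})&\text{if }d\ge5.\end{cases}
\]
\end{lemma}

This guarantee is for one type at a time, and a union bound over types would lose a logarithmic factor. For $d\le3$, chaining avoids the loss. For $d\ge5$, we use median elimination in a form that tolerates correlated estimates and a minority of poor ones.

\begin{lemma}
\label{lemma:halving}
Consider at most $M_0=2^R$ items with values $y_i$, and let $M_r\coloneqq2^{R-r}$. Suppose that, for each $0\le r\le R$ and each nonempty set of at most $M_r$ items, we can compute estimates $\hat y_i$ such that, with probability at least $1-\delta_r$,
\begin{enumerate}
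\item[(i)] $\hat y_i\le y_i+e_r$ for a fixed item $i$ of least value in the set, and
\item[(ii)] fewer than $M_r/2$ items have $\hat y_i<y_i-e_r$.
\end{enumerate}
Then one such computation for each $r$ suffices to estimate $\min_iy_i$ to error $2\sum_re_r$ with probability at least $1-\sum_r\delta_r$.
\end{lemma}

When $K\le\eps^{-d/2}$, the items are the types. Otherwise they are cubes of side $\sqrt\eps$. The error $\hat F-F$ may oscillate inside some cubes, but a Lipschitz convex function has bounded total curvature, so such cubes are few enough for (ii). By Lemma~\ref{lemma:approx}(c), the cost of a round decreases geometrically as cubes are discarded. This gives the following theorem.

\begin{theorem}
\label{thrm:upper}
In the setting of Section~\ref{sec:settings}, let $\eps,\delta\in(0,1/2]$. There is an $(\eps,\delta)$-PAC designer that outputs a constant pivot rule using $O_d(\Phi)$ calls if $d\ne4$, and $O(\Phi\log^3\min\{K,1/\eps\})$ calls if $d=4$. For $d\ge5$ and finite $K$, there is also one with $O(NK^{1-4/d}\eps^{-2}\log(N/\delta))$ calls, where the constant is absolute.
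\end{theorem}

\section{A lower bound for PAC mechanism design}
\label{sec:lower}

We now show that $\Phi$ cannot be improved.

\begin{theorem}
\label{thrm:lower}
There is an absolute constant $C$ such that, for $\eps\le2^{-14}$, $\delta\le1/10$, and $N\ge C\log(d/(\eps\delta))$, every $(\eps,\delta)$-PAC designer needs $\Omega_d(\Phi)$ calls in the worst case. The implied constant is absolute if $K\le(2^{12}\eps)^{-d/2}$.

This holds with a known prior of full support, affine valuations, convex $\theta_n$, and $w^\star,\theta_n\in[0,1]$, even if calls may be made anywhere in $\bB^N$ and return the efficient decision with its valuation functions. For finite $K$, the set $\cD$ is finite. For $K=\infty$, we may take $\cT_n=\bB$ for all $n$.
\end{theorem}

Some condition on $N$ is needed, since $K^N$ calls determine $w^\star$ on all type profiles. We prove the theorem by a reduction from the following problem.

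\begin{definition}[Certification Problem]
There are $B$ groups of $M$ coins. Independently, each group is \emph{clean} with probability $1/2$, in which case all its coins are fair. Otherwise one uniformly chosen coin in the group has mean $1/2-\beta$, and the others are fair. An algorithm adaptively tosses coins a bounded number of times and names $\lceil B/4\rceil$ groups. It succeeds if all of them are clean.
\end{definition}

\begin{lemma}
\label{lemma:coins}
Let $0<\beta\le1/4$ and $\delta\le1/10$. If an algorithm for the Certification Problem succeeds with probability at least $1-2\delta$, its expected number of tosses is at least $\frac{BM}{80\beta^2}\log\frac B{80e\delta}$.
\end{lemma}

For the reduction, let $K'\coloneqq2$ if $d\le4$ and $K'\coloneqq\min\{K,\lfloor(2^{12}\eps)^{-d/2}\rfloor\}$ if $d\ge5$. Set
\begin{align}
 B\coloneqq\lceil N/2\rceil,\qquad M\coloneqq K'-1,\qquad\gamma\coloneqq(K')^{-2/d}/8,\qquad\beta\coloneqq80\eps/\gamma.\label{eq:param}
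\end{align}
For $\eps\le2^{-14}$ we have $K'\ge2$ and $\gamma\ge2^9\eps$, so $\beta\le1/4$.

\begin{lemma}
\label{lemma:embed}
Under the assumptions of Theorem~\ref{thrm:lower}, there is a family of environments with the properties listed there for which the following holds. An $(\eps,\delta)$-PAC designer with $q$ calls for this family yields an algorithm for the Certification Problem with parameters \eqref{eq:param} that succeeds with probability at least $1-2\delta$ and makes at most $4q$ tosses in expectation.
\end{lemma}

In the construction, groups are buyers and coins are bundles. A toss decides whether a bundle is available at a discount $\gamma$ in a given state of the market. The discounts are small enough that no type is attracted by two of them. A call optimizes over all discounts at once, but it can be simulated by checking decisions from best to worst until an available one is found, which takes few new tosses.

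Taking $d\ge\log_2K$ gives a statement about the finite model of \cite{okw}, matching its Proposition~1.

\begin{corollary}
\label{cor:okw}
Let $K$ be finite, and let $\eps,\delta,N$ satisfy the assumptions of Theorem~\ref{thrm:lower} for some $d\ge\log_2K$. Then $\Omega(NK\eps^{-2}\log(N/\delta))$ calls are necessary in finite environments with independent types and $w^\star,\theta_n\in[0,1]$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

For independent types and convex Lipschitz valuations, we have determined how far the factor $K$ in the MAB approach can be reduced in each fixed dimension other than four, under the conditions of Theorem~\ref{thrm:lower}. With continuous types, the cost per player has order $\eps^{-2}\log(N/\delta)$ for $d\le3$ and $\eps^{-d/2}\log(N/\delta)$ for $d\ge5$.

Several questions remain. We have not determined the power of the logarithm for $d=4$. Our hard prior gives most types small probability, and more even priors may allow calls to be shared among players. The lower bound does not cover pivot rules that call the optimizer after the types are reported. Finally, we have not bounded the time spent on the nonconvex minimizations between calls.

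\appendix
\section{Proofs}
\label{sec:proof}

We use the inequalities of Hoeffding and McDiarmid and Dudley's entropy bound in their standard forms \cite{blm}. We also use the following weak form of Mahler's inequality \cite{kuperberg}. If $A\subset\bR^d$ is a convex body with the origin in its interior, and $A^\circ\coloneqq\{z:\ip za\le1\ \forall a\in A\}$, then $\vol(A)\vol(A^\circ)$ is at least a positive constant depending only on $d$.

\subsection{Proofs of the lemmas in Sections~\ref{sec:LP} and~\ref{sec:approx}}

\begin{proof}[Proof of Lemma~\ref{lemma:reduce}]
Let $\eps'\coloneqq\eps/6$. Changing one type changes $w^\star$ by at most $2$. By McDiarmid's inequality, the average $\hat w$ of $w^\star$ over $m$ independent profiles satisfies
\[
 \Pr(|\hat w-\bE[w^\star]|>\eps')\le2\exp\big(-m\eps'^2/(2N)\big).
\]
With $m=O(N\eps^{-2}\log(2/\delta))$, the estimate $\hat w$ and all the estimates $\hat\mu_n$ have error at most $\eps'$ with probability at least $1-\delta$. Define
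\[
 \hat\kappa_n\coloneqq\hat w+\hat\mu_n,\qquad\hat\sigma\coloneqq\frac1N\Big(\sum_n\hat\kappa_n-(N-1)(\hat w+\eps')-\rho\Big),\qquad h_n\coloneqq\hat\kappa_n-\hat\sigma.
\]
On that event, $|\hat\kappa_n-\kappa_n|\le2\eps'$ and $\hat\sigma\ge\sigma-4\eps'\ge2\eps'$, which gives \eqref{eq:IR}. The expected revenue is $\rho+(N-1)(\hat w+\eps'-\bE[w^\star])$, which lies in $[\rho,\rho+N\eps]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:approx}]
At all times, $L\le f$ on $\bB$, and $L$ is a maximum of affine functions with slopes in $\bB$. Suppose the algorithm has stopped. For $u\in T$, let $p\in\bB$ be a subgradient of $f$ at $u$. Then
\[
 L(u)-\ip pu\ge\min_i\{f(u_i)-\ip p{u_i}\}-\gamma\ge f(u)-\ip pu-\gamma,
\]
which is the claimed accuracy. Since $L=f$ at queried points, no point is queried twice. This proves (a).

Call the query at $u_i$ \emph{loose} if it is the first query or if $f(u_i)-L(u_i)>\gamma/3$ just before it. In this case let $p_i\coloneqq g_i$. Call the other queries \emph{tight}, and for them let $p_i$ be the vector $p$ that triggered the query. For both kinds,
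\begin{align}
 f(u)\ge f(u_i)+\ip{p_i}{u-u_i}-\gamma/3\qquad\forall u\in T.\label{eq:sub}
\end{align}
For a tight query, this holds because $u_i$ minimizes $L-\ip{p_i}\cdot$ over $T$ and $L\le f$. We claim that any two queries $i<j$ of the same kind satisfy
\begin{align}
 \ip{p_j-p_i}{u_j-u_i}>\gamma/3.\label{eq:sep}
\end{align}
If both are loose, the left-hand side is at least $f(u_j)-f(u_i)-\ip{g_i}{u_j-u_i}\ge f(u_j)-L(u_j)>\gamma/3$, where $L$ is taken just before query $j$. If both are tight, the condition of the loop gives
\[
 f(u_j)-\ip{p_j}{u_j}<f(u_i)-\ip{p_j}{u_i}-2\gamma/3,
\]
and combining this with \eqref{eq:sub} at $u=u_j$ gives \eqref{eq:sep}.

From now on, all indices range over the queries of one kind. Let $z_i\coloneqq u_i+p_i\in2\bB$. Since $\|x+y\|^2\ge4\ip xy$, the $z_i$ are more than $\sqrt\gamma$ apart by \eqref{eq:sep}. Comparing volumes, there are at most $(1+4/\sqrt\gamma)^d\le(25/\gamma)^{d/2}$ of them. This proves termination and (b).

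For (c) and $i\ne j$, let
\[
 \Gamma_{ij}\coloneqq\ip{z_j-z_i}{u_j-u_i}>\gamma/3+\|u_j-u_i\|^2\ge\sqrt\gamma\,\|u_j-u_i\|.
\]
Inequality \eqref{eq:sub} remains true with $f+\|\cdot\|^2/2$ and $z_i$ in place of $f$ and $p_i$. Summing it around the cycle $i\to j\to k\to i$ gives $\ip{z_i}{u_j-u_i}+\ip{z_j}{u_k-u_j}+\ip{z_k}{u_i-u_k}\le\gamma$. For $j,k\ne i$, this rearranges to the first inequality in
\begin{align}
 \ip{z_j-z_i}{u_k-u_i}\le\Gamma_{ij}+\Gamma_{ik}+\gamma\le15\,\Gamma_{ij}\Gamma_{ik}/\gamma,\label{eq:three}
\end{align}
and the second follows from $\Gamma_{ij},\Gamma_{ik}>\gamma/3$. Define
\[
 A_i\coloneqq\conv\big(\gamma^{-1/2}\bB\cup\{(z_j-z_i)/\Gamma_{ij}:j\ne i\}\big).
\]

The sets $u_i+\frac13A_i^\circ$ lie in $T+\sqrt\gamma\,\bB$, and they are disjoint. Indeed, $u_i+y/3=u_j+y'/3$ with $y\in A_i^\circ$ and $y'\in A_j^\circ$ would give
\[
 \Gamma_{ij}=\tfrac13\ip{z_j-z_i}y+\tfrac13\ip{z_i-z_j}{y'}\le\tfrac23\Gamma_{ij}.
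\]
By \eqref{eq:three} and $\Gamma_{ik}\ge\sqrt\gamma\|u_k-u_i\|$, every $a\in A_i$ has $\ip a{u_k-u_i}\le15\Gamma_{ik}/\gamma$. The same argument, with the roles of $u$ and $z$ exchanged, shows that the sets $z_i+\frac\gamma{45}A_i$ are disjoint. They lie in $3\bB$, since $\|z_j-z_i\|/\Gamma_{ij}\le12/\gamma$. By the Cauchy--Schwarz inequality,
\[
 \sum_i\sqrt{\vol(\tfrac13A_i^\circ)\,\vol(\tfrac\gamma{45}A_i)}\le\sqrt{\vol(T+\sqrt\gamma\,\bB)\,\vol(3\bB)}.
\]
Each summand is $\Omega_d(\gamma^{d/2})$ by Mahler's inequality, which proves (c).
\end{proof}

\subsection{Proofs of the lemmas and theorem in Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lemma:ML}]
One sample at level $j$ takes at most $5c_j$ calls, including the call at $s$. Since $\gamma_j>\alpha/4$, we have $\sum_jc_j\le16H^2/\alpha^2$. Hence the total is at most $5\sum_jc_jm_j\le5(72\ell+16)H^2/\alpha^2$.

Let $Z_j$ be the $j$-th average in \eqref{eq:ML} minus its expectation. The expectations telescope, so
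\begin{align}
 \Big|\hat F-F-\sum_jZ_j\Big|\le\gamma_J\le\alpha/2\qquad\text{on }T.\label{eq:bias}
\end{align}
On $T$ we have $|L_j^s-L_{j-1}^s|\le3\gamma_j$. By Hoeffding's lemma, for each $u\in T$,
\begin{align}
 Z_j(u)\text{ is sub-Gaussian with variance proxy }9\gamma_j^2/m_j\le\alpha^2a_j/(8\ell).\label{eq:subG}
\end{align}
The levels are independent and $\sum_ja_j=1$, so $\Pr(|\sum_jZ_j(u)|>\alpha/2)\le2e^{-\ell}$.

Finally, $\gamma_j\sqrt{c_j}=\min\{\gamma_j\sqrt{\bar c},\,25^{d/4}\gamma_j^{1-d/4}\}$. For $d\le3$, this is $O(2^{-j/4})$. For $d=4$, it is $\min\{\gamma_j\sqrt{\bar c},25\}$, whose sum is $O(\min\{J,\log(2\bar c)\})$. For $d\ge5$, the two expressions meet at the tolerance $25\bar c^{-2/d}$, where they equal $25\bar c^{1/2-2/d}$. On either side, their minimum decreases by a factor of at least $2^{1/4}$ per level. These facts give the bounds on $H$. As $H\ge1$ and $a_j\le1$, they also give
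\begin{align}
 a_j=O(2^{-j/4})\quad\text{if }d\le3,\qquad\qquad\sum_ja_j^{1/4}=O(1)\quad\text{if }d\ge5,\label{eq:weights}
\end{align}
which we use below.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:halving}]
In round $r<R$, compute fresh estimates for the remaining items and keep the $M_r/2$ items with the smallest estimates, or all items if there are fewer. In round $R$, output the estimate of the only remaining item.

Suppose that (i) and (ii) hold in every round. If the item in (i) is discarded in round $r$, then $M_r/2$ items with no larger estimates are kept. By (ii), one of them is underestimated by at most $e_r$. Thus the least remaining value increases by at most $2e_r$. In round $R$, (i) and (ii) bound the error by $e_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:upper}]
We estimate $\mu_n$ to error $O(\eps)$, or $O_d(\eps)$ in Case~4, with failure probability at most $\delta'\coloneqq\delta/(2N)$. Dividing $\eps$ by a constant and applying Lemma~\ref{lemma:reduce} then proves the theorem. For $d\ge5$, the bound $O_d(\Phi)$ comes from Case~3 if $K\le\eps^{-d/2}$ and from Case~4 otherwise.

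\medskip\noindent\emph{Case 1: $d\le3$.}
Take $T=\cT_n$, $\alpha=\eps$, $\bar c=\infty$, and $\ell=\log(1/\delta')$. The increment $Z_j(u)-Z_j(u')$ is sub-Gaussian with variance proxy $\min\{2\|u-u'\|,6\gamma_j\}^2/m_j$. By Dudley's entropy bound and \eqref{eq:subG},
\[
 \bE\sup_T|Z_j|=O\Big(\frac1{\sqrt{m_j}}\int_0^{6\gamma_j}\sqrt{\log(20/y)}\,dy\Big)=O\big(\gamma_j\sqrt{j/m_j}\big)=O\big(\eps\sqrt{ja_j}\big).
\]
By \eqref{eq:weights}, these expectations sum to $O(\eps)$. Replacing one sample at level $j$ changes $\sup_T|\sum_jZ_j|$ by at most $6\gamma_j/m_j$, and $\sum_j36\gamma_j^2/m_j\le\eps^2/(2\ell)$. By McDiarmid's inequality, this supremum exceeds its mean by $\eps/2$ with probability at most $e^{-\ell}$. Outside that event, \eqref{eq:bias} shows that $\inf_T(\hat F-\theta_n)$ has error $O(\eps)$. The cost is $O(\eps^{-2}\log(1/\delta'))$.

\medskip\noindent\emph{Case 2: $d=4$.}
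Take $T=\cT_n$, $\alpha=\eps$, and $\bar c=K$, and let $\Lambda\coloneqq\log\min\{K,1/\eps\}$. The function $\hat F-F$ is $(2J+1)$-Lipschitz, and $T$ has an $\eps/(2J+1)$-net of size $e^{O(\Lambda)}$. With $\ell=O(\Lambda+\log(1/\delta'))$, a union bound over the net gives $\sup_T|\hat F-F|\le2\eps$ with probability at least $1-\delta'$. The cost is $O(\eps^{-2}\Lambda^2\ell)$.

\medskip\noindent\emph{Case 3: $d\ge5$ and finite $K$.}
Apply Lemma~\ref{lemma:halving} to the types, with values $F-\theta_n$ and $K\le M_0<2K$. In round $r$, use the estimates $\hat F-\theta_n$, where $T$ is the set of remaining types and
\[
 \alpha=\eps\,2^{-r/20},\qquad\bar c=M_r,\qquad\ell=r+\log(12/\delta').
\]
With $e_r=\alpha$, condition (i) fails with probability at most $2e^{-\ell}$. By Markov's inequality, (ii) fails with probability at most $4e^{-\ell}$. These probabilities sum over all rounds to less than $\delta'$, and $\sum_re_r=O(\eps)$. Since $1-4/d\ge1/5$, the cost is
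\[
 O\Big(\sum_r(K2^{-r})^{1-4/d}\,2^{r/10}\eps^{-2}\big(r+\log(12/\delta')\big)\Big)=O\big(K^{1-4/d}\eps^{-2}\log(1/\delta')\big).
\]

\medskip\noindent\emph{Case 4: $d\ge5$ and arbitrary $K$.}
Tile $\bR^d$ by closed cubes of side $\omega\coloneqq\sqrt\eps$. Let $M_0$ be the least power of two that is at least the number of cubes meeting $\bB$, so that $M_0$ has order $\omega^{-d}$. The items are the cubes $Q$ meeting $\cT_n$, with
\[
 y_Q\coloneqq\inf_{\cT_n\cap Q}(F-\theta_n),\qquad\hat y_Q\coloneqq\inf_{\cT_n\cap Q}(\hat F-\theta_n).
\]
In round $r$, let $T$ be the part of $\cT_n$ in the remaining cubes, and take
\[
 \alpha=\eps\,2^{-r/(10d)},\qquad\ell=C_d(r+1)+\log(12/\delta')
\]
for a sufficiently large $C_d\ge1$.

We first bound the cost. We have $\alpha/4<\gamma_J\le\omega^2$ and $\vol(T+\omega\bB)\le M_r(3\omega)^d=O_d(2^{-r})$. By Lemma~\ref{lemma:approx}(c), we may take $\bar c=O_d(2^{-r/2}\alpha^{-d/2})$. By Lemma~\ref{lemma:ML}, round $r$ costs
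\[
 O(\bar c^{\,1-4/d}\alpha^{-2}\ell)=O_d(2^{-r/10}\alpha^{-d/2}\ell)=O_d(2^{-r/20}\eps^{-d/2}\ell).
\]
The total is $O_d(\eps^{-d/2}\log(1/\delta'))$.

It remains to verify (i) and (ii) with $e_r=O_d(\alpha)$ and $\delta_r=6e^{-\ell}$, since then $\sum_re_r=O_d(\eps)$ and $\sum_r\delta_r\le\delta'$. For (i), fix a type in the best cube $Q$ at which $F-\theta_n\le y_Q+\alpha$. By Lemma~\ref{lemma:ML}, $\hat y_Q\le y_Q+2\alpha$ except with probability $2e^{-\ell}$.

For (ii), we show that $Z_j$ is nearly affine on small subcubes of most cubes. Write $Z_j=\psi^+-\psi^-$, where $\psi^+$ is the sample average of $L_j^s$ plus $\bE[L_{j-1}^s]$, and $\psi^-$ is the sample average of $L_{j-1}^s$ plus $\bE[L_j^s]$. Both are convex and $2$-Lipschitz on $\bR^d$. Let $\psi\coloneqq\psi^++\psi^-$. For a cube $Q$ with center $o$, let
\[
 \nu_{j,Q}\coloneqq\sum_{i=1}^d\big(\psi(o+2d\omega\,\mathbf e_i)+\psi(o-2d\omega\,\mathbf e_i)-2\psi(o)\big)\ge0,
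\]
where $\mathbf e_i$ is the $i$-th unit vector. Along a line of cubes in direction $\mathbf e_i$, the $i$-th terms split into $2d$ telescoping sums, each of which is $O_d(\omega)$. There are $O_d(\omega^{1-d})$ such lines meeting $\bB$. Hence, for every realization of the samples, $\sum_Q\nu_{j,Q}\le C_d'\,\eps M_0$ for a constant $C_d'$.

Call $Q$ \emph{rough} if $\nu_{j,Q}>4C_d'\,\eps\,2^r/a_j$ for some $j$. At most $\sum_ja_jM_r/4=M_r/4$ cubes are rough.

Subtract from each of $\psi^\pm$ a tangent plane at $o$. The remainders are convex and nonnegative, and they are at most $\nu_{j,Q}$ at the points $o\pm2d\omega\,\mathbf e_i$. They are therefore at most $\nu_{j,Q}$ on the convex hull of these points, which contains $Q+\omega\bB$. It follows that they are $(\nu_{j,Q}/\omega)$-Lipschitz on $Q$. Divide $Q$ into $k_j^d$ equal closed subcubes, where $k_j\coloneqq\lceil4^r/a_j^2\rceil$. If $Q$ is not rough, then on each subcube $Z_j$ differs from an affine function by
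\begin{align}
 O_d(\nu_{j,Q}/k_j)=O_d(\eps\,2^{-r}a_j)=O_d(\alpha\,a_j^{1/4}).\label{eq:affine}
\end{align}

For each subcube $Q'$ that meets $\cT_n$, choose a simplex with vertices in $\cT_n\cap Q'$ that has maximum volume within the affine hull of $\cT_n\cap Q'$. Call its at most $d+1$ vertices the level-$j$ test points of $Q'$. They do not depend on the samples of this round. By maximality, every point of $\cT_n\cap Q'$ is an affine combination of the test points with coefficients in $[-1,1]$.

Call a remaining cube $Q$ \emph{unlucky} if $|Z_j|>\alpha a_j^{1/4}$ at one of its level-$j$ test points for some $j$. By \eqref{eq:subG}, this has probability at most
\[
 \sum_j2(d+1)k_j^d\exp(-4\ell a_j^{-1/2})=O_d\Big(4^{rd}e^{-2\ell}\sum_ja_j^{-2d}\exp(-2a_j^{-1/2})\Big)=O_d(4^{rd}e^{-2\ell}),
\]
where we used $a^{-2d}\exp(-2a^{-1/2})=O_d(a)$ on $(0,1]$. For large $C_d$, the bound is at most $e^{-\ell}$. By Markov's inequality, fewer than $M_r/4$ cubes are unlucky, except with probability $4e^{-\ell}$.

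If $Q$ is neither rough nor unlucky, then \eqref{eq:affine} and the choice of test points give $|Z_j|=O_d(\alpha a_j^{1/4})$ on $\cT_n\cap Q$ for every $j$. By \eqref{eq:bias} and \eqref{eq:weights}, $|\hat y_Q-y_Q|=O_d(\alpha)$. Fewer than $M_r/2$ cubes are rough or unlucky, so (ii) holds.
\end{proof}

\subsection{Proofs of the lemmas, theorem, and corollary in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lemma:coins}]
Let $R_{n,k}$ be the likelihood ratio of the tosses of coin $k$ in group $n$, for mean $1/2-\beta$ against mean $1/2$. Let $R_n\coloneqq\frac1M\sum_kR_{n,k}$. Given the tosses and the algorithm's randomness, the groups are independent, and group $n$ is clean with probability $1/(1+R_n)$.

Let $U$ be the set of named groups and $X\coloneqq\sum_{n\in U}R_n$. The conditional probability of failure is $1-\prod_{n\in U}(1+R_n)^{-1}\ge X/(1+X)$. Thus $\bE[X/(1+X)]\le2\delta$, and Markov's inequality gives $\Pr(X>10\delta)\le(1+10\delta)/5\le2/5$. With probability at least $1-2/5-2\delta\ge2/5$, the algorithm therefore succeeds and has $X\le10\delta$. In that case, at least $B/8$ clean groups have $R_n\le80\delta/B$.

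The function $\chi(y)\coloneqq y-1-\log y$ is nonnegative and at least $\log(1/(ey))$. Hence
\begin{align}
 \bE\Big[\sum_{n\text{ clean}}\chi(R_n)\Big]\ge\frac B{20}\log\frac B{80e\delta}.\label{eq:info}
\end{align}

Now condition on group $n$ being clean, and let $Y_n$ be the number of tosses in that group. Each $R_{n,k}$ has mean one by optional stopping. Each toss of coin $k$ increases $-\log R_{n,k}$ by $-\frac12\log(1-4\beta^2)\le4\beta^2$ in conditional expectation. By convexity of $-\log$,
\[
 \bE[\chi(R_n)\mid n\text{ clean}]=\bE[-\log R_n\mid n\text{ clean}]\le\frac{4\beta^2}M\,\bE[Y_n\mid n\text{ clean}].
\]
The left-hand side of \eqref{eq:info} is thus at most $(4\beta^2/M)\,\bE[\sum_nY_n]$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:embed}]
\emph{Types.}
For any $\lambda>0$, a maximal $\lambda$-separated subset of $\bB$ containing the origin has at least $\lambda^{-d}$ points. Hence there are $u_0=0,u_1,\ldots,u_M\in\bB$ with pairwise distances at least $(K')^{-1/d}=\sqrt{8\gamma}$. Players $1,\ldots,B$ are \emph{buyers}, with type space $\{u_0,\ldots,u_M\}$. The other players are \emph{state players}, with type space $\{\pm\mathbf e_1\}$. If $K=\infty$, replace all type spaces by $\bB$.

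Under the \emph{nominal} prior, every buyer has type $0$, and each state player $m$ has type $s_m\mathbf e_1$ for an independent uniform sign $s_m$. The actual prior independently replaces each type, with probability $\eps/N$, by a uniform draw from its type space.

\medskip\noindent\emph{Decisions.}
For each buyer $n$ and each $u\in\cT_n$, a \emph{regular} decision gives buyer $n$ the value $\ip u{t_n}-\|u\|^2/2$ and everyone else zero. For each buyer $n$, each $1\le k\le M$, and each $s\in\{\pm1\}^{N-B}$, a \emph{special} decision $(n,k,s)$ gives
\[
 \ip{u_k}{t_n}-\|u_k\|^2/2+\gamma\ \text{ to buyer }n,\qquad s_m\ip{\mathbf e_1}{t_m}-1\ \text{ to each state player }m,
\]
and zero to the other buyers. The set $\cD$ consists of all regular decisions and those special decisions with $\xi_{n,k,s}=1$. Here the $\xi_{n,k,s}$ are independent tosses of coin $k$ of group $n$.

All valuations are affine and $1$-Lipschitz, and $0\le w^\star\le1/2+\gamma\le1$. In particular, passing from the nominal prior to the actual one changes $\bE[w^\star]$ and each $\bE[w^\star\mid t_n]$ by at most $\eps$.

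\medskip\noindent\emph{Constraints.}
Let $b_k(u)\coloneqq\max\{0,\gamma-\|u-u_k\|^2/2\}$ for $1\le k\le M$. At most one $b_k$ is positive at any point, and all vanish at the origin. Suppose that buyer $n$ has type $u\in\cT_n$, the other buyers have type $0$, and the state players have signs $s$. Special decisions for other buyers or other sign vectors have negative welfare, so
\[
 w^\star=\|u\|^2/2+\sum_k\xi_{n,k,s}\,b_k(u).
\]
If all buyers have type $0$, then $w^\star=0$ whatever the types of the state players.

Let $\theta_m\coloneqq0$ for state players, and $\theta_n(u)\coloneqq\|u\|^2/2+\frac12\sum_kb_k(u)$ for buyers. The latter takes values in $[0,1]$. It is convex, being the average of $\|u\|^2/2$ and of the maximum of $\|u\|^2/2$ and $M$ affine functions. With $\Delta\coloneqq\gamma\beta=80\eps$, let
\[
 \rho\coloneqq-\tfrac35B\Delta-4N\eps.
\]
Write $\bar\xi_{n,k}$ for the average of $\xi_{n,k,s}$ over $s$. Under the nominal prior, $\bE[w^\star]=0$, state players have $\kappa_m=0$, and buyers have $\kappa_n=\gamma\min\{0,\min_k(\bar\xi_{n,k}-1/2)\}$.

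Let $G$ be the event that at most $3B/5$ groups are not clean and every $\bar\xi_{n,k}$ is within $\eps$ of the mean of its coin. By Hoeffding's inequality,
\[
 \Pr(G^c)\le e^{-B/50}+2NK'\exp\big(-2\eps^2\,2^{\lfloor N/2\rfloor}\big)\le\delta,
\]
because $\log K'\le(d/2)\log(1/\eps)$ and $N\ge C\log(d/(\eps\delta))$ with $C$ large. On $G$, under the actual prior, $\kappa_n$ is within $2\eps$ of $-\Delta$ for buyers whose group is not clean, and within $2\eps$ of $0$ for all other players. Also $0\le\bE[w^\star]\le\eps$. Hence $N\sigma\ge-\frac35B\Delta-3N\eps-\rho=N\eps$.

\medskip\noindent\emph{Naming clean groups.}
Run the designer. The prior does not depend on the coins, so we can compute $\bE[h_n]$ from the output. Name $\lceil B/4\rceil$ buyers with $\bE[h_n]>2\eps-\Delta$, or arbitrary buyers if there are not that many.

With probability at least $1-2\delta$, the event $G$ occurs and \eqref{eq:IR}--\eqref{eq:WBB} hold. Then \eqref{eq:IR} shows that every buyer with $\bE[h_n]>2\eps-\Delta$ is clean, and that $\bE[h_n]\le2\eps$ for all players. If $B'$ buyers have $\bE[h_n]\le2\eps-\Delta$, then \eqref{eq:WBB} gives $\rho\le2N\eps-B'\Delta$. Therefore
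\[
 B'\le\tfrac35B+\tfrac{6N}{80}\le\tfrac34B,
\]
and the algorithm succeeds.

\medskip\noindent\emph{Simulating calls.}
Let the optimizer break ties by a fixed order that puts regular decisions first. Given a call at any $t\in\bB^N$, compute the best regular decision. List the special decisions that would have strictly greater welfare, from best to worst with ties in the fixed order. This requires no tosses. Go down the list, tossing a coin for each $\xi_{n,k,s}$ that has not been revealed before, and return the first available decision. If none is available, return the regular decision.

Given the coin means and the past, each new toss ends the search with probability at least $1/2-\beta\ge1/4$. A call therefore takes at most four tosses in expectation. The total number of tosses is bounded by the number of special decisions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:lower}]
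For large $C$, we have $\log(B/(80e\delta))\ge\frac12\log(N/\delta)$. By Lemmas~\ref{lemma:coins} and~\ref{lemma:embed} and by \eqref{eq:param}, a PAC designer with $q$ calls has
\[
 q\ge\frac{BM}{320\,\beta^2}\log\frac B{80e\delta}=\Omega\Big(\frac{N\,(K')^{1-4/d}}{\eps^2}\log\frac N\delta\Big).
\]
For $d\le4$, we have $K'=2$, and this is $\Omega(\Phi)$. For $d\ge5$, we have $K'=\Omega_d(\min\{K,\eps^{-d/2}\})$, with $K'=K$ whenever $K\le(2^{12}\eps)^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:okw}]
Since $\eps\le2^{-14}$, we have $K\le2^d\le(2^{12}\eps)^{-d/2}$, so the constant in Theorem~\ref{thrm:lower} is absolute. The factor involving $K$ in \eqref{eq:Phi} is at least $K^{1-4/d}\ge K/16$.
\end{proof}

\end{document}
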